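# Robust overfitting cannot always be tuned away: sharp limits for noiseless ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noiseless Gaussian data, ridge regression can have a smaller robust risk than interpolation when an oracle chooses the penalty. We determine when the data can replace this oracle. Suppose that $d/n\to\gamma>1$ and that the covariance is unknown, with condition number at most $\kappa$. The minimax error for estimating the robust risk is then $n^{-\alpha/2+o(1)}$, where $\alpha(\gamma,\kappa)<1$ is an explicit ratio of elliptic integrals. For moderate attack radii, the oracle risk is asymptotically attainable if and only if $\kappa=o(\log^2 n)$. Beyond this threshold, there are problems on which every tuning rule loses an arbitrarily large factor.

## 1 Introduction

The analysis of regularized estimators usually divides the work in two: a theorem shows that some penalty performs well, and cross-validation finds it. For the standard risk of ridge regression this division is justified. Cross-validation tracks the regularization path even when the dimension exceeds the sample size and the covariance is unknown [2, 3].

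Donhauser, Țifrea, Aerni, Heckel and Yang [1] established *robust overfitting* [4] in noiseless linear regression. Their adversary uses *consistent* perturbations, which leave the true response unchanged. For isotropic Gaussian features, an oracle choice of the ridge penalty achieves a smaller robust risk than the minimum-norm interpolator. They indicate two ways to strengthen this result: the analysis extends to general covariances, and in practice cross-validation would stand in for the oracle.

We show that these two extensions cannot be combined in general. Consistent perturbations are defined through the ground truth, so the robust loss of a held-out sample is unobservable. This obstacle is information-theoretic and affects every procedure.

- We construct two models whose data are indistinguishable. The first has exactly the limiting risk curve of [1]. In the second, consistent attacks are almost as strong as unrestricted ones. The condition number only needs to grow faster than $\log^2 n$.
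- For every fixed condition number above one, we find the exact polynomial rate at which the robust risk can be estimated. It is always slower than $n^{-1/2}$.
- We prove that $\log^2 n$ is the threshold for consistent estimation and tuning.

Section 2 introduces the model, and Section 3 states and explains the results. Section 4 discusses earlier work. The proofs are in the appendices.

## 2 Risk estimation framework

### 2.1 Problem setting

Fix $\gamma>1$ and let $d=\lfloor\gamma n\rfloor$. We observe $n$ independent vectors $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with noiseless labels $y_i=\langle\theta^\star,x_i\rangle$. The learner knows only that $(\Sigma,\theta^\star)$ belongs to

$$\mathcal P_\kappa=\{(\Sigma,\theta^\star):\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \ \tfrac12\le\|\theta^\star\|\le2\}.$$

Vector norms are Euclidean. We write $X\in\mathbb R^{n\times d}$ for the data matrix and set $K=XX^\top/n$.

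### 2.2 Standard and robust risk

The standard risk is $R(\theta)=\|\Sigma^{1/2}(\theta-\theta^\star)\|^2$. For a fixed radius $\epsilon>0$, the robust risk of [1] is

$$R_\epsilon(\theta)=\mathbb E_x\max_{\|v\|\le\epsilon,\ v\perp\theta^\star}\big(\langle\theta,x+v\rangle-\langle\theta^\star,x\rangle\big)^2.$$

Let $\Pi_\perp$ project onto the orthogonal complement of $\theta^\star$. The maximum equals $(|\langle\theta-\theta^\star,x\rangle|+\epsilon\|\Pi_\perp\theta\|)^2$. Hence, as in [1],

$$R_\epsilon(\theta)=\Psi\big(R(\theta),\|\Pi_\perp\theta\|^2\big),\qquad \Psi(R,P)=R+\epsilon^2P+\epsilon\sqrt{8RP/\pi}.\tag{1}$$

## 3 Data-driven tuning in robust linear regression

### 3.1 Interpolating, regularized and oracle estimators

The ridge path is

$$\hat\theta_\lambda=\tfrac1nX^\top(K+\lambda)^{-1}y,\qquad\lambda\in[0,\infty].$$

It runs from the minimum-norm interpolator $\hat\theta_0$ to $\hat\theta_\infty=0$. We measure the difficulty of estimating its robust risk, and of selecting a penalty from a closed set $\Lambda\subseteq[0,\infty]$, by

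$$\mathsf{Err}(\lambda)=\inf_{\hat r}\sup_{\mathcal P_\kappa}\mathbb E\,\big|\hat r-R_\epsilon(\hat\theta_\lambda)\big|,$$

$$\mathsf{Reg}(\Lambda)=\inf_{\hat\lambda\in\Lambda}\sup_{\mathcal P_\kappa}\mathbb E\Big[R_\epsilon(\hat\theta_{\hat\lambda})-\min_{\lambda\in\Lambda}R_\epsilon(\hat\theta_\lambda)\Big].$$

The infima run over all functions of the data, possibly randomized. They include every form of cross-validation.

To describe the path, define $u=u(\lambda)\in[0,1/\gamma]$ and $R_0=R_0(\lambda)$ by

$$\lambda=\frac{(1-u)(1-\gamma u)}u,\qquad R_0=\frac{(1-u)^2}{1-\gamma u^2}.\tag{2}$$

In this notation, the noiseless robust risk curve of [1], for $\Sigma=I$ and $\|\theta^\star\|=1$, is $\Psi(R_0,\gamma u^2R_0)$.

### 3.2 Two models that produce the same data

**Theorem 1.** *Let $\kappa/\log^2n\to\infty$, let $a_-=1$, and fix any $a_+>1$. There are priors $\pi_-$ and $\pi_+$ on $(\Sigma,\theta^\star)$ with the following properties.*

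1. *The total variation distance between the two laws of $(X,y)$ tends to zero.*
2. *With probability tending to one, $\kappa^{-1}I\preceq\Sigma\preceq I$ and $I-\Sigma$ has rank $O(\log^2n)$.*
3. *Under $\pi_\pm$, in probability, $\|\theta^\star\|^2\to a_\pm$ and, uniformly in $\lambda\in[0,\infty]$,*

$$R_\epsilon(\hat\theta_\lambda)\to\Psi\big(R_0,\ \gamma u^2R_0+(1-1/a_\pm)u^2\big).$$

Under $\pi_-$ we recover the curve of [1]. As $a_+$ grows, the second argument of $\Psi$ under $\pi_+$ approaches the limit of $\|\hat\theta_\lambda\|^2$, which corresponds to unrestricted attacks. The two curves can call for very different penalties.

**Corollary 1.** *For every $t>1$ there are $\gamma>1$ and $\epsilon>0$ such that the following holds when $\kappa/\log^2n\to\infty$. For large $n$ and every tuning rule $\hat\lambda$, some instance in $\mathcal P_\kappa$ satisfies*

$$\mathbb P\Big(R_\epsilon(\hat\theta_{\hat\lambda})\ge t\min_\lambda R_\epsilon(\hat\theta_\lambda)\Big)\ge\tfrac13.$$

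### 3.3 Sharp rates and the threshold for tuning

Let $r=1-1/\kappa$ and define

$$\alpha(\gamma,\kappa)=\int_r^1\frac{dt}{\sqrt{t(t-r)(\gamma-rt)}}\ \Bigg/\int_r^{\sqrt\gamma}\frac{dt}{\sqrt{t(t-r)(\gamma-rt)}}.\tag{3}$$

This is a continuous function with values in $(0,1)$. For example, $\alpha(8,10)\approx0.27$ and $\alpha(2,100)\approx0.15$. As $\kappa\to\infty$, the numerator is asymptotic to $2/\sqrt{\kappa(\gamma-1)}$ and the denominator has a positive finite limit. Thus $\alpha$ is of order $\kappa^{-1/2}$.

**Theorem 2.** *Fix $\gamma>1$, $\kappa>1$ and $\epsilon>0$.*

*(a) For every fixed $\lambda\in[0,\infty)$,*

$$\mathsf{Err}(\lambda)=n^{-\alpha/2+o(1)}.$$

*The upper bound is attained simultaneously along the whole path. The minimax absolute error for estimating $\|\theta^\star\|^2$ has the same rate.*

*(b) Uniformly in $\Lambda$, we have $\mathsf{Reg}(\Lambda)\le n^{-\alpha/2+o(1)}$. If $\epsilon^2\gamma<\pi/2$, this rate is exact for suitable two-point sets $\Lambda=\Lambda_n$, and*

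$$\mathsf{Reg}([0,\infty])\ge n^{-\alpha-o(1)}.$$

The condition in (b) ensures that the isotropic oracle does not return the zero predictor. At the radius $\epsilon=0.4$ used in [1], it covers all $1<\gamma<9.8$.

**Theorem 3.** *Fix $\gamma>1$, $\epsilon>0$ and $\lambda\in[0,\infty)$, and let $\kappa$ depend on $n$. Then*

$$\mathsf{Err}(\lambda)\to0\quad\Longleftrightarrow\quad\kappa=o(\log^2n).$$

*If $\epsilon^2\gamma<\pi/2$, the same condition is necessary and sufficient for $\mathsf{Reg}([0,\infty])\to0$.*

### 3.4 Intuitive explanation and discussion

**One number is missing.** Define the observable functions

$$m(\lambda)=\tfrac1n\operatorname{tr}(K+\lambda)^{-1},\qquad M(\lambda)=\tfrac1ny^\top(K+\lambda)^{-1}y,\qquad Q(\lambda)=M+\lambda M'.$$

We have $Q=\|\hat\theta_\lambda\|^2$ and, because there is no noise, $M=\langle\hat\theta_\lambda,\theta^\star\rangle$. Generalized cross-validation estimates the standard risk by $\hat R=-M'/m^2$. The other argument of $\Psi$ is

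$$P=\|\Pi_\perp\hat\theta_\lambda\|^2=Q-M^2/N,\qquad N=\|\theta^\star\|^2.\tag{4}$$

So only $N$ remains to be estimated. An analyst may normalize it to one, but a learner has to find it.

If $\Sigma=I$ is known, $\|y\|^2/n$ estimates $N$ at rate $n^{-1/2}$, and the oracle of [1] is attainable. The standard risk and the risk under unrestricted attacks do not require $N$ at all. The slow rate therefore comes from combining consistent attacks with an unknown covariance.

**Finding it is an extrapolation problem.** Let $s_j$ be the eigenvalues of $\Sigma$, and let $\theta_j$ be the coordinates of $\theta^\star$ in its eigenbasis. Put

$$\mu=\sum_j\theta_j^2\delta_{s_j},\qquad F_\mu(\zeta)=\int\frac s{s-\zeta}\,d\mu(s).$$

The data reveal $F_\mu$ to accuracy about $n^{-1/2}$ outside the disc $|\zeta-1|\le\sqrt\gamma$. We need $N=F_\mu(0)$, and the origin is inside this disc precisely when $\gamma>1$. We must therefore continue $F_\mu$ analytically into

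$$\Omega(\gamma,\kappa)=\{|\zeta-1|<\sqrt\gamma\}\setminus[1/\kappa,1].$$

Continuation raises the error to a power, namely the harmonic measure of the circle seen from the origin. That harmonic measure is $\alpha$.

**The data contain no further information.** It is unsurprising that a direction of negligible variance can hide part of $\theta^\star$. In Theorem 1, however, the hidden part can contribute an inverse polylogarithmic fraction of the label variance, far above the sampling error. Other small components mask its effect. To prove that the masking works, we construct a prior under which $y$ is exactly Gaussian given $X$. Comparing the two models then reduces to comparing two explicit covariance matrices.

## 4 Related work

**Consistent attacks and validation.** Consistent perturbations for linear regression come from Raghunathan et al. [5]. Donhauser et al. [1] and Vilucchio, Zdeborová and Loureiro [6] compute the resulting risks from known model parameters. The cross-validation guarantees of [2, 3] concern the standard risk. A recent paper on cross-validation under covariate perturbations [7] includes a selection lower bound in which the signal is confounded with an unknown error law. Our labels have no errors.

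**Signal strength with unknown covariance.** The closest statistical results concern the explained variance in noisy regression. Dicker [8] gives estimators for known or suitably structured covariances. Kong and Valiant [9] treat unknown covariances by polynomial approximation. Verzelen and Gassiat [10] prove inconsistency for unknown covariances when $d$ is polynomially larger than $n$. Without noise the explained variance is easy to estimate, whereas the Euclidean norm remains hard. To our knowledge, neither its minimax exponent at a fixed ratio $d/n$ nor the threshold $\log^2n$ was known.

**Origins of the techniques.** Lemma 1 is a Gaussian version of familiar resolvent and cross-validation estimates [2, 3, 11], proved here for completeness. Fitting a measure to the Marchenko–Pastur equation follows El Karoui [12]. The hard instances use weak covariance spikes, whose limited detectability is studied in [13], together with the classical method of moment matching. Complex-analytic interpolation determines statistical exponents in population recovery [14], and its role in numerical continuation is explained in [15]. The new ingredients are the conjugate prior of Appendix C and its exact match with the extrapolation bound.

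## 5 Conclusion and future work

Regularization can improve robust generalization on noiseless data, yet the data may not reveal how much regularization to use. With an unknown covariance, the robust risk is estimable at the exact rate $n^{-\alpha/2+o(1)}$. Uniformly consistent tuning ends at condition number $\log^2n$.

**Future work.** For tuning over the entire path at fixed $\kappa$, our bounds leave the exponent between $\alpha/2$ and $\alpha$. Closing this gap requires understanding whether the risk curve can have flat or competing minima. The corresponding questions for classification under consistent $\ell_\infty$-attacks are also open.

## References

[1] K. Donhauser, A. Țifrea, M. Aerni, R. Heckel, F. Yang. Interpolation can hurt robust generalization even when there is no noise. NeurIPS, 2021.

[2] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

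[3] P. Patil, Y. Wei, A. Rinaldo, R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. AISTATS, 2021.

[4] L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.

[5] A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. ICML, 2020.

[6] M. Vilucchio, L. Zdeborová, B. Loureiro. On the existence of consistent adversarial attacks in high-dimensional linear classification. arXiv:2506.12454.

[7] Robust cross-validation for regression under covariate perturbations. arXiv:2612.26949.

[8] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[10] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

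[11] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 2017.

[12] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.*, 2008.

[13] A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

[14] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[15] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] J. Garnett, D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

## Appendix A. Preliminaries

Since $\mathcal P_\kappa$ grows with $\kappa$, it suffices throughout to treat $\kappa\le\log^3n$. Constants $c,C>0$ depend only on fixed parameters. They depend on $\kappa$ only where we say that $\kappa$ is fixed.

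An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. In the appendices, $U\approx V$ means that $|U-V|\le n^{-1/2+\eta}$ w.o.p. for every $\eta>0$, uniformly over the instances considered. This notation absorbs polylogarithmic factors.

We use three standard facts [16].

- The singular values of an $n\times d'$ standard Gaussian matrix, $d'\ge n$, lie within $\sqrt{d'}\pm(\sqrt n+t)$ except with probability $2e^{-ct^2}$.
- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lt$ with probability at most $2e^{-ct^2}$.
- (Hanson–Wright.) Let $g$ be standard Gaussian of dimension $O(n)$, and let $A$ be an independent matrix of polylogarithmic norm. Then $g^\top Ag/n\approx\operatorname{tr}A/n$.

### A.1 Resolvent estimates

For fixed $h\in(0,1)$, let $\mathcal L_h=\{\lambda\in\mathbb C:|\lambda|\le1/h,\ |\operatorname{Im}\lambda|\ge h\}$.

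**Lemma 1.** *Let $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|\theta^\star\|\le C$. Simultaneously for $\lambda\in[0,\infty)\cup\mathcal L_h$,*

$$1-\lambda m\approx\frac1n\sum_{j=1}^d\frac{s_jm}{1+s_jm},\qquad M\approx\int\frac{sm}{1+sm}\,d\mu(s).\tag{5}$$

*Moreover, $\hat R(\lambda)\approx R(\hat\theta_\lambda)$ simultaneously for $\lambda\in[0,\infty]$, with $\hat R(\infty)$ defined by continuity.*

*Proof.* Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and assume without loss of generality that $\Sigma$ is diagonal. Put $G=(K+\lambda)^{-1}$ and $\tilde G=(1+|\lambda|)G$.

**Step 1: Concentration.** Let $\mathcal E$ be the event that the singular values of $Z/\sqrt n$ lie in $[(\sqrt\gamma-1)/2,\,2(\sqrt\gamma+1)]$. It holds w.o.p. On $\mathcal E$ we have $\|\tilde G\|\le C\kappa$, and $\tilde G\succeq cI$ for real $\lambda\ge0$.

Consider the quantities

$$(1+|\lambda|)m,\qquad\tilde G_{11},\qquad M,\qquad y^\top\tilde G^2y/n,\qquad R(\hat\theta_\lambda)\ \ (\lambda\ge0).$$

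On $\mathcal E$, each is bounded by $\operatorname{polylog}(n)$. By the resolvent identity, each is also $\operatorname{polylog}(n)/\sqrt n$-Lipschitz in $Z$ there. Lipschitz extension and Gaussian concentration show that each is $\approx$ its expectation given $\mathcal E$.

The expressions in the lemma are $\operatorname{polylog}(n)$-Lipschitz in $\lambda\in\mathcal L_h$, and in $1/(1+\lambda)$ for $\lambda\ge0$. A union bound over a grid thus reduces the proof to a single $\lambda$.

**Step 2: Proof of (5).** Let $g_j$ be the columns of $Z$, and let $G^{(j)}$ be the resolvent with column $j$ removed. The Sherman–Morrison formula gives

$$A_j:=\frac{s_j}ng_j^\top Gg_j=\frac{s_jp_j}{1+s_jp_j},\qquad p_j=\frac1ng_j^\top G^{(j)}g_j.$$

W.o.p. $\|G^{(j)}\|\le C\kappa$, and $G-G^{(j)}$ has rank one. Hence $p_j\approx m\approx\bar m:=\mathbb E[m\mid\mathcal E]$.

For $p\in\{p_j,m,\bar m\}$ and $s\ge0$, we have $|1+sp|\ge h^2$. For $\lambda\ge0$ this holds because $p\ge0$. For $\lambda\in\mathcal L_h$, the numbers $\operatorname{Im}(\lambda p)$ and $\operatorname{Im}\lambda$ have the same sign, so $|\lambda(1+sp)|\ge h$. Consequently $A_j$ is bounded, and

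$$A_j\approx\frac{s_j\bar m}{1+s_j\bar m}\approx\frac{s_jm}{1+s_jm}.$$

The first relation in (5) follows from $\sum_jA_j=\operatorname{tr}KG=n(1-\lambda m)$.

For the second, expand $y=\sum_j\sqrt{s_j}\theta_jg_j$. Changing the sign of a column preserves $G$ and $\mathcal E$, so the cross terms in $M$ have conditional mean zero. Therefore $M\approx\mathbb E[M\mid\mathcal E]=\sum_j\theta_j^2\,\mathbb E[A_j\mid\mathcal E]$, which gives the claim.

**Step 3: Generalized cross-validation.** Let $\lambda\ge0$. Let $\hat\theta'$ be the ridge estimate with the first sample deleted, keeping the normalization $1/n$, and let $e=y_1-\langle x_1,\hat\theta'\rangle$. Block inversion gives

$$(Gy)_1=G_{11}e,\qquad\hat\theta_\lambda-\hat\theta'=\tfrac en X^\top G\,(1,0,\dots,0)^\top.$$

Given the other samples, $e$ is centered Gaussian with variance $R(\hat\theta')\le\|\theta^\star\|^2$. Hence $\|\hat\theta_\lambda-\hat\theta'\|\approx0$ and $\mathbb Ee^2\approx R(\hat\theta_\lambda)$. Exchangeability of the rows and Step 1 now give

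$$\tfrac1ny^\top\tilde G^2y\approx\mathbb E[\tilde G_{11}^2e^2\mid\mathcal E]\approx\mathbb E[\tilde G_{11}\mid\mathcal E]^2\,\mathbb Ee^2\approx\big((1+\lambda)m\big)^2R(\hat\theta_\lambda).$$

Divide by $((1+\lambda)m)^2\ge c$. ∎

### A.2 The exponent as a harmonic measure

**Lemma 2.** *Let $\omega$ be the harmonic function on $\Omega(\gamma,\kappa)$ with boundary values one on the circle and zero on the slit. Then $\omega(0)=\alpha(\gamma,\kappa)$.*

*Proof.* Use the variable $t=1-\zeta$. By the Schwarz–Christoffel formula, the primitive of the integrand in (3) that vanishes at $r$ maps the upper half-plane onto a rectangle. It sends $[0,r]$ and $[\gamma/r,\infty]$ to the vertical sides.

Its real part, extended by reflection, is bounded and harmonic off these two intervals. It is zero on the first and constant on the second. The inversion $t\mapsto\gamma/\bar t$ exchanges the intervals. By uniqueness for the Dirichlet problem, the real part therefore equals half that constant on $|t|=\sqrt\gamma$. Normalizing and evaluating at $t=1$ gives (3). ∎

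## Appendix B. Proof of the upper bounds

### B.1 Estimating the norm

**Proposition 1.** *For every $\eta\in(0,1)$ there is an estimator $\hat N\in[1/4,4]$ such that w.o.p., uniformly over $\mathcal P_\kappa$,*

$$|\hat N-N|\le Cn^{-(1-\eta)\alpha/2}.$$

*The constant does not depend on $\kappa$.*

*Proof.* We will choose a small constant $\tau$, and then a small constant $h$. Among positive measures on $[1/\kappa,1]$ with mass in $[1/4,4]$, let $\hat\mu$ minimize, to within $1/n$,

$$\sup_{\lambda\in\mathcal L_h}\big|M(\lambda)-F_{\hat\mu}(-1/m(\lambda))\big|.$$

Let $\hat N$ be its mass, and put $D=F_{\hat\mu}-F_\mu$. Then $D(0)=\hat N-N$. Since $\mu$ is feasible, (5) gives

$$\sup_{\lambda\in\mathcal L_h}|D(-1/m(\lambda))|\approx0.\tag{6}$$

**Step 1: Control on an arc.** Let $\Gamma=\{|\zeta-1|=\sqrt\gamma+\tau,\ \operatorname{Im}\zeta\ge\tau\}$, and define

$$\ell(\zeta)=-\zeta+\frac\zeta n\sum_j\frac{s_j}{s_j-\zeta},\qquad T(\zeta)=\frac1n\sum_j\frac{s_j^2}{|s_j-\zeta|^2}.$$

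Direct subtraction gives

$$\ell(\zeta)-\ell(\zeta')=-(\zeta-\zeta')\Big(1-\frac1n\sum_j\frac{s_j^2}{(s_j-\zeta)(s_j-\zeta')}\Big).\tag{7}$$

In particular, $\operatorname{Im}\ell(\zeta)=-(1-T(\zeta))\operatorname{Im}\zeta$.

For $\zeta\in\Gamma$ and $s\in[0,1]$,

$$|\zeta-s|\ge\sqrt\gamma+\tau-(1-s)\ge s(\sqrt\gamma+\tau).$$

Thus $T(\zeta)\le\gamma/(\sqrt\gamma+\tau)^2<1$. If $h=h(\gamma,\tau)$ is small, the point $\lambda=\ell(\zeta)$ lies in $\mathcal L_h$ and satisfies $\operatorname{Im}\lambda\le-h$.

Put $\zeta'=-1/m(\lambda)$. On $\mathcal E$ we have $\operatorname{Im}m(\lambda)\ge c$, so $|\zeta'|\le C$ and $\operatorname{Im}\zeta'>0$. Multiplying the first relation in (5) by $\zeta'$ gives $\ell(\zeta')\approx\lambda$. Hence w.o.p. $\operatorname{Im}\ell(\zeta')<0$, which forces $T(\zeta')<1$. By (7) and Cauchy–Schwarz,

$$|\zeta-\zeta'|\big(1-\sqrt{T(\zeta)}\big)\le|\ell(\zeta)-\ell(\zeta')|\approx0.$$

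Since $D$ is $C$-Lipschitz near $\Gamma$, (6) implies $\sup_\Gamma|D|\approx0$. By conjugation, the same holds on the reflected arc $\bar\Gamma$.

**Step 2: Control on the circle.** We use Beurling's estimate [17, Chapter III]. Suppose that a curve comes within distance $a$ of the center of a disc of radius $r_0$ and reaches its boundary. In the disc minus the curve, the harmonic measure of the outer boundary from the center is then at most $C\sqrt{a/r_0}$.

Take a disc of radius $r_0=(\sqrt\gamma-1)/2$ centered at any point with $|\zeta-1|=\sqrt\gamma$. On this disc, $D$ is analytic and bounded by $C$. One of $\Gamma$ and $\bar\Gamma$ comes within $3\tau$ of the center and leaves the disc. Subharmonicity of $\log|D|$ bounds $|D|$ at the center by $C(\sup_\Gamma|D|)^{1-C_\gamma\sqrt\tau}$. For small enough $\tau$, w.o.p.

$$\sup_{|\zeta-1|=\sqrt\gamma}|D(\zeta)|\le Cn^{-(1-\eta)/2}.\tag{8}$$

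**Step 3: Continuation to the origin.** The function $D$ may be unbounded near the slit. We handle this with the classical device of taking a fractional power. Put

$$H_\mu(\zeta)=(1-\zeta)F_\mu(\zeta)=\int s\Big(1+\frac{1-s}{s-\zeta}\Big)d\mu(s).$$

For real $\zeta$ off the slit, $H_\mu(\zeta)$ is positive. For nonreal $\zeta$, it is either nonreal or positive. Its principal cube root is therefore analytic off the slit, and $|H_\mu|^{1/3}\le2\operatorname{Re}H_\mu^{1/3}$. The same holds for $\hat\mu$.

The function $U=2\operatorname{Re}(H_\mu^{1/3}+H_{\hat\mu}^{1/3})$ is positive and harmonic. It satisfies $|(1-\zeta)D|\le U^3\le e^{3U}$ and $U(0)\le4^{4/3}$. So

$$V=\log|(1-\zeta)D|-3U$$

is subharmonic and nonpositive on $\Omega(\gamma,\kappa)$. On the circle, (8) gives $V\le\log(Cn^{-(1-\eta)/2})$. By the maximum principle and Lemma 2, $V(0)\le\alpha\log(Cn^{-(1-\eta)/2})$, which is the claim. ∎

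### B.2 Upper bounds in Theorems 2 and 3

Define

$$\hat P=(Q-M^2/\hat N)_+,\qquad\hat r(\lambda)=\Psi(\min\{\hat R,4\},\hat P).$$

Both $\hat r(\lambda)$ and $R_\epsilon(\hat\theta_\lambda)$ are bounded, so the exceptional events contribute $O(1/n)$ to the expected error. By (4), $|\hat P-P|\le16M^2|\hat N-N|$, where $0\le M\le4$.

**Fixed $\kappa$.** The row space of $Z$ is a uniformly random $n$-dimensional subspace of $\mathbb R^d$. Hence w.o.p.

$$\operatorname{dist}(\theta^\star,\operatorname{row}X)\ge\kappa^{-1/2}\operatorname{dist}(\Sigma^{-1/2}\theta^\star,\operatorname{row}Z)\ge c.$$

Every $\hat\theta_\lambda$ lies in the row space of $X$. It follows that $R(\hat\theta_\lambda)\ge c$ and $P\ge cQ\ge cM^2/4$. Using $|\sqrt a-\sqrt b|\le|a-b|/\sqrt a$, we obtain

$$\sup_\lambda|\hat r(\lambda)-R_\epsilon(\hat\theta_\lambda)|\le C\Big(\sup_\lambda|\hat R(\lambda)-R(\hat\theta_\lambda)|+|\hat N-N|\Big).$$

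Lemma 1 and Proposition 1 give the rate $n^{-\alpha/2+o(1)}$.

**Growing $\kappa=o(\log^2n)$.** By enlarging $\kappa$, we may assume that $\kappa\to\infty$. Then $\alpha\log n\to\infty$, so $\hat N-N\to0$ in probability, uniformly over $\mathcal P_\kappa$. Since $\Psi$ is uniformly continuous on bounded sets, the expected supremum error of $\hat r$ tends to zero.

In both cases, minimizing $\hat r$ over $\Lambda$ incurs regret at most twice the supremum error. ∎

## Appendix C. Construction of indistinguishable priors

Fix $\tau>0$ and $1<\rho<\sqrt\gamma$, and put $\xi=n^{-1/2}/\log n$.

**Proposition 2.** *Let $\mu_\pm\ge\delta_1$ be measures on $[(1+\tau)/\kappa,1]$ with bounded masses $N_\pm$. Suppose that*

$$\Big|\int s(1-s)^j\,d(\mu_+-\mu_-)\Big|\le\xi\rho^{j+1}\qquad\text{for all integers }j\ge0.\tag{9}$$

*Define the deterministic functions*

$$\bar M=\int\frac{su}{1-(1-s)u}\,d\mu_-(s),\qquad\bar Q=\bar M+\lambda\bar M',\qquad\bar R=-\frac{(1-u)^2}{u^2}\bar M',$$

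*where derivatives are taken in $\lambda$. There are priors $\pi_\pm$ such that:*

1. *$I-\Sigma$ has rank $O(\log^2n)$, w.o.p. $\kappa^{-1}I\preceq\Sigma\preceq I$, and $\|\theta^\star\|^2\approx N_\pm$.*
2. *The total variation distance between the two laws of $(X,y)$ tends to zero.*
3. *Under either prior, $(R(\hat\theta_\lambda),Q,M)\approx(\bar R,\bar Q,\bar M)$ in $C^2[0,L]$, for every fixed $L$.*

*Proof.* **Step 1: Discretization.** Let $J=\lceil\log^2n\rceil$. By Carathéodory's theorem, we can replace each measure $\mu_\pm-\delta_1$ by a positive measure on the same interval with $O(J)$ atoms and the same moments up to degree $J+1$.

This preserves $N_\pm$, and it preserves (9) for $j\le J$. For $j>J$, (9) holds because $\xi\rho^J\to\infty$. Expanding in powers of $u\le1/\gamma$ shows that $\bar M$ changes by $O(\gamma^{-J})$, which is negligible. We may thus assume that both measures are supported on points $s_1,\dots,s_k$, where $k=O(\log^2n)$.

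**Step 2: A conjugate prior.** Put

$$\beta_j=1/s_j-1,\qquad c_j=\gamma-1+s_j.$$

Draw $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$ from the density proportional to

$$\det\Big(I+\sum_j\beta_jw_jw_j^\top\Big)^{-n/2}\exp\Big(-\frac n2\sum_jc_j\|w_j\|^2\Big).$$

This function is integrable, since its first factor is at most one. The prior $\pi_\pm$ is the law of

$$\Sigma=\Big(I+\sum_j\beta_jw_jw_j^\top\Big)^{-1},\qquad\theta^\star=\sum_j\sqrt{\mu_\pm(\{s_j\})}\,w_j.$$

The law of $(W,X)$ is the same for both signs. With $S=X^\top X/n$, the density of $X$ given $W$ is proportional to

$$\det(\Sigma^{-1})^{n/2}\exp\Big(-\frac12\|X\|_F^2-\frac n2\sum_j\beta_jw_j^\top Sw_j\Big).$$

The two determinants cancel. Therefore, given $X$, the vectors $w_j$ are independent and

$$w_j\mid X\sim\mathcal N(0,C_j),\qquad C_j=\tfrac1n(c_j+\beta_jS)^{-1}.\tag{10}$$

**Step 3: The vectors are almost orthonormal.** Since $\|C_j\|\le1/(n(\gamma-1))$, Hanson–Wright gives $\langle w_j,w_l\rangle\approx0$ for $j\ne l$, and $\|w_j\|^2\approx\operatorname{tr}C_j$.

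Write $X=Z\Sigma^{1/2}$ with $Z$ independent of $W$, and put $S_0=Z^\top Z/n$. The matrix $S-S_0$ has rank at most $2k$. Hence

$$\operatorname{tr}C_j=p+O(k/n),\qquad p:=\tfrac1n\operatorname{tr}(c_j+\beta_jS_0)^{-1}.$$

Let $z_i$ be the rows of $Z$, and let $S_0^{(i)}=S_0-z_iz_i^\top/n$. Take the trace of $(c_j+\beta_jS_0)(c_j+\beta_jS_0)^{-1}=I$ and apply Sherman–Morrison. This gives

$$\frac dn=c_jp+\frac1n\sum_{i=1}^n\frac{\beta_jp_i}{1+\beta_jp_i},\qquad p_i=\tfrac1nz_i^\top(c_j+\beta_jS_0^{(i)})^{-1}z_i\approx p.$$

Since $\beta_j\le\kappa$, we get $\gamma\approx c_jp+\beta_jp/(1+\beta_jp)$. The right side has slope at least $\gamma-1$ in $p\ge0$, and it equals $\gamma$ at $p=1$. Thus $p\approx1$, and

$$\|W^\top W-I\|\approx0.\tag{11}$$

It follows that $\|\theta^\star\|^2\approx N_\pm$, and that w.o.p. $\|\Sigma^{-1}\|\le(1+o(1))\kappa/(1+\tau)\le\kappa$. This proves claim 1.

**Step 4: Comparing the labels.** The matrix $\Sigma$ lies between $I$ and a projection of rank $d-k$. So the spectrum of $K$ lies w.o.p. in any fixed neighborhood of

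$$I_\gamma=[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2].$$

By (10), the conditional law of $y$ given $X$ is exactly $\mathcal N(0,K\phi_\pm(K))$, where

$$\phi_\pm(z)=\sum_j\frac{\mu_\pm(\{s_j\})}{c_j+\beta_jz}=\int\frac{s\,d\mu_\pm(s)}{\gamma-(1+\gamma-z)(1-s)+(1-s)^2}.$$

For $z\in I_\gamma$, both roots of $t\mapsto\gamma-(1+\gamma-z)t+t^2$ have modulus $\sqrt\gamma$. For $z$ in a small neighborhood of $I_\gamma$, both have modulus at least some fixed $\rho'>\rho$. The coefficient of $t^j$ in the reciprocal of this quadratic is then at most $(j+1)\rho'^{-j}$ in absolute value. By (9),

$$|\phi_+(z)-\phi_-(z)|\le\sum_{j\ge0}(j+1)\rho'^{-j}\xi\rho^{j+1}\le C\xi.$$

The atom at $s=1$ ensures that $\phi_\pm(z)\ge1/\gamma$. Hence the two conditional covariances commute, and w.o.p. their eigenvalue ratios are $1+O(\xi)$. The conditional Kullback–Leibler divergence is then $O(n\xi^2)=o(1)$. As $X$ has the same law under both priors, Pinsker's inequality proves claim 2.

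**Step 5: The risk curves.** Apply Lemma 1 conditionally on $W$. All but $k$ eigenvalues of $\Sigma$ equal one, so

$$\lambda m+\gamma m/(1+m)\approx1.$$

By Step 4, $m\le C$ w.o.p. On bounded subsets of $[0,\infty)$, the left side has slope at least $c$ in $m$. By (2), it equals one at $m=u/(1-u)$. Hence $m\approx u/(1-u)$.

By (11), $\|\Sigma^{-1}w_j-w_j/s_j\|\approx0$. The second relation in (5) now gives

$$M\approx m\,\theta^{\star\top}(m+\Sigma^{-1})^{-1}\theta^\star\approx\int\frac{su}{1-(1-s)u}\,d\mu_\pm(s).$$

Since $u\rho\le\rho/\gamma<1$, condition (9) shows that the two integrals differ by $O(\xi)$. So $M\approx\bar M$ under either prior.

To pass to derivatives, we use the interpolation inequality on $[0,L]$,

$$\|f^{(i)}\|_\infty\le C_l\big(\|f\|_\infty+\|f\|_\infty^{1-i/l}\|f^{(l)}\|_\infty^{i/l}\big),\qquad i<l.$$

W.o.p. $cI\preceq K\preceq CI$, so all the functions involved have bounded derivatives of each fixed order. Taking $l$ large shows that $\approx$ is preserved under differentiation. Claim 3 follows from $Q=M+\lambda M'$ and $R(\hat\theta_\lambda)\approx-M'/m^2$. ∎

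We will also use two simple observations.

**Large penalties.** W.o.p. $\|\hat\theta_\lambda\|\le C/\lambda$, and $R_\epsilon$ is Lipschitz on bounded sets. Hence

$$\sup_{\lambda\ge L}|R_\epsilon(\hat\theta_\lambda)-R_\epsilon(\hat\theta_L)|\le C/L.\tag{12}$$

**Testing.** Every test between $\pi_+$ and $\pi_-$ errs with probability at least $1/2-o(1)$ under one of them. Suppose that both priors concentrate on $\mathcal P_\kappa$, and that a testing error forces a loss of at least $t$, outside an event of vanishing probability. Then some instance in $\mathcal P_\kappa$ incurs a loss of at least $t$ with probability at least $1/3$.

## Appendix D. Proof of the lower bounds

We first evaluate the functions in Proposition 2 when $\mu_-=\delta_1$. From (2), $u'=-u^2/(1-\gamma u^2)$. Substitution gives

$$\bar M=u,\qquad\bar R=R_0,\qquad\bar Q=u^2+\gamma u^2R_0.\tag{13}$$

Adding a measure of mass at most $b$ to $\mu_-$ changes these functions by $O(b)$ in $C^2[0,L]$, uniformly in $\kappa$.

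### D.1 Proof of Theorem 1 and Corollary 1

Fix $\rho\in(1,\sqrt\gamma)$. Let $s_0=2/\kappa$ and $J=\lceil\log n/\log\rho\rceil$, so that $s_0J^2\to0$. For polynomials $p$ of degree at most $J$, Chebyshev's extremal inequality gives

$$|p(s_0)|\le\Big(\frac{J+1}{J-1}\Big)^J\max_{[J^{-2},1]}|p|\le9\max_{[J^{-2},1]}|p|.$$

By Hahn–Banach, there is a signed measure $\sigma$ on $[J^{-2},1]$, of total variation at most $9$, with $\int p\,d\sigma=p(s_0)$ for all such $p$. Set

$$\nu=(a_+-1)\Big(\delta_{s_0}-\frac{s_0}s\,\sigma\Big),\qquad\mu_\pm=\delta_1+\nu_\pm,$$

where $\nu_\pm$ are the positive and negative parts of $\nu$.

The integrals in (9) vanish for $j\le J$. For $j>J$ they are bounded, whereas $\xi\rho^j\ge\xi n\to\infty$. So Proposition 2 applies.

The measure $(s_0/s)\sigma$ has total variation at most $9s_0J^2\to0$. Hence $N_\pm\to a_\pm$, and $(\bar M,\bar R,\bar Q)$ converges to (13). Equations (1), (4) and (12) complete the proof of Theorem 1.

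For the corollary, take $a_+=2$ and $\epsilon^2>8t$. Choose $\gamma$ so that $(1+\epsilon)^2(1-1/\gamma)<1/(4t)$. The limiting curves then have the following properties.

- Under $\pi_-$, the risk at $\lambda=0$ is below $1/(4t)$. The risk is at least $1/4$ whenever $u\le1/2$.
- Under $\pi_+$, the risk at $\lambda=\infty$ is one. The risk is at least $\epsilon^2/8>t$ whenever $u>1/2$.

Apply the testing observation to the test that selects $\pi_+$ when $u(\hat\lambda)\le1/2$. ∎

### D.2 An extremal signed measure

**Lemma 3.** *Let $\rho>1$, $0<s_0<1$ and $\alpha'=\alpha(\rho^2,1/s_0)$. For every $\xi\in(0,1)$ there is a signed measure $\nu$ on $[s_0,1]$, of total variation at most one, such that*

$$\Big|\int s(1-s)^j\,d\nu\Big|\le\xi\rho^{j+1}\quad(j\ge0),\qquad\nu([s_0,1])\ge\frac q2\,\xi^{\alpha'}-\frac{\rho\xi}{\rho-1}.$$

*Here $q=q(\rho,s_0)\in(0,1)$ increases as $s_0$ decreases.*

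*Proof.* The domain $\Omega(\rho^2,1/s_0)$ is doubly connected. Let $\Phi$ map it conformally onto an annulus $\{q<|w|<1\}$, with the slit corresponding to $|w|=1$ and with $\Phi(0)>0$. Monotonicity of the conformal modulus gives the stated monotonicity of $q$.

By Lemma 2, $|\Phi|=q^\omega$ and $\Phi(0)=q^{\alpha'}$. An analytic function is determined by its modulus up to a rotation, so $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$.

Choose an integer $l\ge1$ with $q\xi<q^l\le\xi$. Using the principal square root, put

$$f(\zeta)=\Phi(\zeta)^l\,\Bigg(1+\sqrt{\frac{s_0-\zeta}{s_0(1-\zeta)}}\Bigg)^{-1}.$$

The second factor is analytic off the slit and has modulus at most one. Thus $|f|\le\xi$ on the outer circle, and $f(0)=q^{l\alpha'}/2\ge q\xi^{\alpha'}/2$.

On the slit the square root is purely imaginary, so the boundary values satisfy $|f(s\pm i0)|\le\sqrt{s_0/s}$. Define

$$d\nu(s)=\frac{\operatorname{Im}f(s+i0)}{\pi s}\,ds.$$

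Its total variation is at most $\pi^{-1}\int_{s_0}^\infty\sqrt{s_0}\,s^{-3/2}ds=2/\pi$.

For $g$ analytic near the slit, collapsing a counterclockwise contour onto the slit gives

$$\int s\,g(s)\,d\nu(s)=-\frac1{2\pi i}\oint f(\zeta)g(\zeta)\,d\zeta.$$

Now move the contour to the outer circle. For $g=(1-\zeta)^j$, this proves the first bound. For $g=1/\zeta$, the residue at the origin contributes $f(0)$, and the circle contributes at most $\rho\xi/(\rho-1)$ in absolute value. ∎

### D.3 Lower bounds in Theorems 2 and 3

**Step 1: Separating the norms.** For small $\tau>0$, apply Lemma 3 with $s_0=(1+\tau)/\kappa$, $\rho=\sqrt\gamma-\tau$ and $\xi=n^{-1/2}/\log n$. Then apply Proposition 2 to $\mu_\pm=\delta_1+b\nu_\pm$, where $b\in(0,1)$ is a small constant chosen below. We have $N_\pm\in[1,1+b]$, so both priors concentrate on $\mathcal P_\kappa$. Put $\Delta=N_+-N_-$.

- If $\kappa$ is fixed, then $\Delta\ge n^{-\alpha'/2-o(1)}$. Here $\alpha'<1$, and $\alpha'\to\alpha$ as $\tau\to0$.
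- If $\kappa=a\log^2n$ for a fixed $a>0$, then $\alpha'=O(1/\log n)$. Hence $\Delta\ge c$.

In both cases, $\Delta$ dominates the errors hidden in $\approx$. By the testing observation, the minimax error for $\|\theta^\star\|^2$ is at least $c\Delta$.

**Step 2: Separating the risks.** Define

$$\mathcal R(\lambda,N)=\Psi\big(\bar R(\lambda),\,\bar Q(\lambda)-\bar M(\lambda)^2/N\big).$$

At $b=0$ and $N=1$, (13) gives

$$\mathcal R=\mathcal R_0:=\frac{(1-u)^2}{1-\gamma u^2}\Big(1+\epsilon u\sqrt{8\gamma/\pi}+\epsilon^2\gamma u^2\Big),\qquad\partial_N\mathcal R=\epsilon^2u^2+\epsilon u\sqrt{\frac2{\pi\gamma}}.$$

On any fixed interval $[0,L]$, both arguments of $\Psi$ are bounded away from zero, and so are $u$ and $-u'$. For small enough $b$, we therefore have on $[0,L]\times[1,1+b]$

$$|\mathcal R-\mathcal R_0|\le Cb,\qquad\partial_N\mathcal R\ge c,\qquad\partial_\lambda\partial_N\mathcal R\le-c.\tag{14}$$

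Write $\varphi(\lambda)=R_\epsilon(\hat\theta_\lambda)$. By (1), (4) and Proposition 2, under $\pi_\pm$,

$$\varphi\approx\mathcal R(\cdot,N_\pm)\quad\text{in }C^2[0,L].\tag{15}$$

For a fixed $\lambda$, take $L>\lambda$. The two values $\mathcal R(\lambda,N_\pm)$ differ by at least $c\Delta$. Testing gives $\mathsf{Err}(\lambda)\ge c\Delta$.

**Step 3: The isotropic optimum is interior.** From now on, assume that $\epsilon^2\gamma<\pi/2$. As a function of $u$, the curve $\mathcal R_0$ has derivative $-2+\epsilon\sqrt{8\gamma/\pi}<0$ at $u=0$. At $u=1/\gamma$, its first factor is stationary and its second factor has a positive derivative.

So $\mathcal R_0$ attains its minimum $\mathcal R_*$ at some $\lambda_*\in(0,\infty)$, strictly below its values at both endpoints. Choose $g>0$ and $0<L_0<L-1$ such that $\mathcal R_0\ge\mathcal R_*+3g$ outside $(L_0,L-1)$. Enlarge $L$ until the bound in (12) is at most $g$. Then take $b$ so small that (14) holds with $Cb\le g/4$.

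**Step 4: Two candidates.** Let $\bar N=(N_++N_-)/2$. The curve $\mathcal R(\cdot,\bar N)$ takes the value $\mathcal R_*+2g$ at points $\lambda_1\in(0,\lambda_*)$ and $\lambda_2\in(\lambda_*,L)$. Its derivative is bounded, so $\lambda_2-\lambda_1\ge c$. Integrating the mixed derivative in (14) gives

$$\pm\big(\mathcal R(\lambda_1,N_\pm)-\mathcal R(\lambda_2,N_\pm)\big)\ge c\Delta.$$

By (15), the two priors favor different candidates, each by a margin of order $\Delta$. Testing gives $\mathsf{Reg}(\{\lambda_1,\lambda_2\})\ge c\Delta$.

**Step 5: The entire path.** By Step 3, (12) and (15), w.o.p. every $\lambda\notin[L_0,L-1]$ has regret at least $g$ under either prior.

For $\lambda\in[L_0,L-1]$, use that $|\varphi'|,|\varphi''|\le C$ on $[0,L]$. A gradient step with a small constant step size stays in $[0,L]$ and shows that

$$\varphi(\lambda)-\min\varphi\ge c\,\varphi'(\lambda)^2.$$

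Given a rule $\hat\lambda$, consider the test that selects the sign for which $|\partial_\lambda\mathcal R(\hat\lambda,N_\pm)|$ is smaller. If $\hat\lambda\notin[L_0,L-1]$, let it select either sign.

Suppose that the test errs and $\hat\lambda\in[L_0,L-1]$. By (14), the two derivatives differ by at least $c\Delta$, so the one belonging to the true prior has size at least $c\Delta/2$. By (15), $|\varphi'(\hat\lambda)|\ge c\Delta/4$. Thus, w.o.p., every testing error costs regret at least $c\Delta^2$, and $\mathsf{Reg}([0,\infty])\ge c\Delta^2$.

**Step 6: Conclusion.** For fixed $\kappa$, letting $\tau\to0$ gives the lower bounds of Theorem 2. For the two-point sets, let $\tau$ decrease sufficiently slowly with $n$.

If $\kappa\ne o(\log^2n)$, then along a subsequence $\mathcal P_\kappa$ contains $\mathcal P_{a\log^2n}$ for some $a>0$. There $\Delta\ge c$, which gives the necessity statements in Theorem 3. ∎
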